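# Robust Policy Adaptation under Environmental Shift: A Proof without Duality or Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov Decision Processes (MDPs) can be adapted to a new environment by centering the uncertainty set at an estimate of its transition kernel. The main theorem of *Robust Policy Adaptation in Markov Decision Processes under Environmental Shift* bounds the resulting training and evaluation errors by $\delta/(1-\gamma)^2$ and $2\delta/(1-\gamma)^2$, where $\delta$ is the estimation error in total variation and $\gamma$ is the discount factor. However, its proof relies on the robust Bellman equation and on a duality formula. In this paper, we derive both bounds from the definition of the robust value, using one convex combination and one telescoping sum. The argument gains a factor of $\gamma$, and a three-state example shows that the resulting constants are optimal.

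## 1 Introduction

Robust MDPs evaluate a policy against the least favorable dynamics in an uncertainty set (Nilim & El Ghaoui, 2004; Iyengar, 2005). In transfer learning, the natural center of this set is the target transition kernel, which has to be estimated. One therefore needs to know how much value is lost by using the wrong center.

Anonymous (n.d.), which we call the source paper, answers this question in its Theorems 4 and 5 and identifies them as its main theoretical results. The proof passes to the robust Bellman equation, dualizes the inner minimization, and unrolls a contraction.

In this paper, we show that these steps can be omitted. The adversary's strategies form a single ball in a space of kernel sequences. When the center moves by $\delta$, each strategy can be brought into the new ball by moving it at most $\delta$. This changes the expected reward at time $t$ by at most $t\delta$, and summing over $t$ proves the theorem.

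**Summary of Contributions:**

1. **We give an elementary proof of the main error bounds.** It holds for every radius and every estimator, and it invokes no result about MDPs or convex duality.
2. **We show that the constants obtained are optimal.** One example attains both of them asymptotically.
3. **We complete the convergence argument.** A separate short proof shows that the constrained estimators are consistent, without the source paper's interior-point assumption.

Section 2 reviews earlier work, and Section 3 fixes the setting. The results are stated in Section 4, and the example is given in Section 5. Appendix A lists the notation, and Appendix B contains the proofs.

## 2 Related Work

**Robust RL.** The usual comparison of true and estimated robust values combines the robust Bellman equation with a dual formula for the worst-case expectation (Iyengar, 2005; Yang et al., 2021; Shi et al., 2023). The source paper follows this route. The latter two works use it for sample complexity bounds, which our argument does not replace. Awad et al. (2026) study the same transfer framework as the source paper and state the two error bounds with numerators $2\delta$ and $4\delta$. Our numerators are $\gamma\delta$ and $2\gamma\delta$. Our comparison with that paper concerns its statements only.

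**Stability of Ambiguity Sets.** Pichler & Xu (2022) show, for a class of metrics that includes total variation, that the Hausdorff distance between two balls is at most the distance between their centers plus the difference of their radii. Our convex combination is the standard argument for this fact. Applied to one transition at a time, it would remove duality from the usual proof but leave robust dynamic programming in place. We apply it to the adversary's entire strategy.

**Simulation Lemmas.** The comparison of one policy under two nearby kernels goes back to Kearns & Singh (2002). Lobel & Parr (2024) give its tight form and review the classical estimate that state distributions drift apart at most linearly in time. We reprove that estimate by the familiar device of exchanging one factor at a time.

Thus neither ingredient of our proof is new. The contribution is to combine them on whole sequences of kernels, which removes robust MDP theory from the argument. We know of no earlier proof of this theorem that does so. Our consistency proof is a finite-alphabet form of the likelihood comparison of Wald (1949).

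## 3 Preliminaries and Problem Formulation

**Markov Decision Process.** Let $\mathcal S$ and $\mathcal A$ be finite, let $r:\mathcal S\times\mathcal A\to[0,1]$, and let $0\le\gamma<1$. A kernel $\mathsf Q$ assigns a distribution $\mathsf Q^{s,a}\in\Delta(\mathcal S)$ to each pair $(s,a)$. For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$ and a sequence of kernels $\eta=(\mathsf Q_0,\mathsf Q_1,\dots)$, define

$$V^\pi_\eta(s)=\sum_{t\ge0}\gamma^t\,\mathbb E[r(s_t,a_t)],\qquad s_0=s,\quad a_t\sim\pi(s_t),\quad s_{t+1}\sim\mathsf Q_t^{s_t,a_t}.$$

**Total Variation.** We write $\|p-q\|_{TV}=\frac12\|p-q\|_1$. For distributions $p,q$ and any $f:\mathcal S\to[0,1]$,

$$(p-q)^\top f\le\sum_x\big(p(x)-q(x)\big)_+=\|p-q\|_{TV}.\tag{1}$$

We compare sequences of kernels in the norm

$$\|\eta-\eta'\|=\sup_{t,s,a}\|\mathsf Q_t^{s,a}-(\mathsf Q'_t)^{s,a}\|_{TV},$$

and identify a kernel with the corresponding constant sequence.

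**Robust MDP.** Let $\mathsf P$ be the target kernel and let $R\ge0$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\{q\in\Delta(\mathcal S):\|q-\mathsf P^{s,a}\|_{TV}\le R\}$. The adversary selects a kernel from $\mathcal P$ at each time. The definition of the robust value (Eq. (3) of the source paper) therefore reads

$$V^\pi_{\mathcal P}(s)=\inf_{\|\eta-\mathsf P\|\le R}V^\pi_\eta(s),\tag{2}$$

where $\eta$ ranges over sequences of kernels.

**Problem Formulation.** Given an estimate $\hat{\mathsf P}_n$, define $\mathcal P_n$ and $V^\pi_{\mathcal P_n}$ in the same way, with center $\hat{\mathsf P}_n$ and radius $R$. As in the source paper, $\pi^*$ and $\pi_n$ are optimal robust policies for $\mathcal P$ and $\mathcal P_n$, and $V^*_{\mathcal P}=V^{\pi^*}_{\mathcal P}$. We seek to compare $V^{\pi_n}_{\mathcal P_n}$ and $V^{\pi_n}_{\mathcal P}$ with $V^*_{\mathcal P}$ in terms of

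$$\delta_n=\|\hat{\mathsf P}_n-\mathsf P\|=\max_{s,a}\|\hat{\mathsf P}_n^{s,a}-\mathsf P^{s,a}\|_{TV}.$$

**Remark 1.** *The source paper leaves the reward scale implicit and also labels its norm on value functions "TV". Its proof works state by state and bounds values by $1/(1-\gamma)$. We accordingly use the supremum norm and rewards in $[0,1]$, as Awad et al. (2026) do explicitly. Section 5 shows that the bounds are false for unrestricted rewards, or if errors are summed over states. For rewards in an interval of length $\rho$, rescaling multiplies our bounds by $\rho$.*

## 4 Main Approach: Moving the Adversary with the Center

### 4.1 Motivation

Let $\sigma_p(V)$ be the minimum of $q^\top V$ over the total variation ball of radius $R$ around $p$. The source proof uses three facts:

- The value (2) solves the robust Bellman equation.
- The map $\sigma_p$ is nonexpansive.
- The map $\sigma_p$ has a dual representation.

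It also needs control of the dual variable. Its Eq. (32) drops this variable and uses $|\sigma_p(V)-\sigma_{\hat p}(V)|\le|(p-\hat p)^\top V|$, which can fail. For $V=(0,\frac12,1)$, $p=(0,1,0)$, $\hat p=(\frac12,0,\frac12)$ and $R=\frac12$, the two sides are $\frac14$ and $0$. The step can be repaired by retaining the dual variable and bounding its range.

These tools describe an optimal adversary. To compare two infima, however, it is enough to match each feasible point of one with a nearby feasible point of the other. Our proof does only this.

### 4.2 Information-Based Estimation

Fix $(s,a)$. Among $n$ independent samples from $\mathsf P^{s,a}$, let $n_j$ be the number equal to $j$. The Information-Based Estimator (IBE) of the source paper maximizes the likelihood $\prod_j q_j^{n_j}$ over a set $\Phi\subseteq\Delta(\mathcal S)$ that encodes side information, with the convention $0^0=1$.

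**Proposition 1.** *If $\Phi$ is closed and contains $\mathsf P^{s,a}$, then, almost surely, every sequence of maximizers $\hat{\mathsf P}^{s,a}_n$ satisfies $\|\hat{\mathsf P}_n^{s,a}-\mathsf P^{s,a}\|_{TV}\to0$.*

The distance, density and moment constraints of the source paper are all closed, so this contains its Theorem 1. The main theorem below does not depend on Proposition 1.

### 4.3 Error Bounds for the Transferred Policy

**Theorem 2 (Main theorem).** *Let $R\ge0$, let $\hat{\mathsf P}_n$ be any kernel, and put $b_n=\gamma\delta_n/(1-\gamma)^2$. Then*

*a) $\|V^\pi_{\mathcal P_n}-V^\pi_{\mathcal P}\|_\infty\le b_n$ for every policy $\pi$;*

*b) (training error) $\|V^{\pi_n}_{\mathcal P_n}-V^*_{\mathcal P}\|_\infty\le b_n$;*

*c) (evaluation error) $\|V^{\pi_n}_{\mathcal P}-V^*_{\mathcal P}\|_\infty\le2b_n$.*

Since $\gamma<1$, parts b) and c) imply Theorems 4 and 5 of the source paper. Convergence is an immediate consequence.

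**Corollary 3.** *If $\delta_n\to0$, then the training and evaluation errors tend to zero. This holds almost surely for the IBE if the hypothesis of Proposition 1 holds at every $(s,a)$.*

Corollary 3 contains Theorem 6 of the source paper. Taking $R=0$ in Theorem 2 and Corollary 3 gives its non-robust Corollary 7.

**Remark 2.** *The proof of Theorem 2 is unchanged if both adversaries are further restricted to a common convex set of sequences containing $\mathsf P$ and $\hat{\mathsf P}_n$. This covers stationary adversaries and convex constraints that couple different states, for which a Bellman equation need not hold. Parts b) and c) then hold at any fixed initial state, with $\pi^*$ and $\pi_n$ optimal for that state.*

## 5 A Tight Example

Take $R=0$, $\gamma>0$ and $0<\delta\le\frac12$. There are three states $x,g,z$ and two actions $+,-$. The states $g$ and $z$ are absorbing. The reward is $1$ at $g$ and $0$ elsewhere. The transitions from $x$ are as follows.

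| Kernel and action | to $x$ | to $g$ | to $z$ |
|---|---|---|---|
| Target, $+$ | $1-2\delta$ | $2\delta$ | $0$ |
| Target, $-$ | $1-2\delta$ | $0$ | $2\delta$ |
| Estimate, either action | $1-2\delta$ | $\delta$ | $\delta$ |

Here $\delta_n=\delta$. Under the estimate, every policy has value

$$u=\frac{\gamma\delta}{(1-\gamma)(1-\gamma+2\gamma\delta)}$$

at $x$, so we may take $\pi_n$ to play $-$ always. In the target, this policy has value $0$ at $x$, while the optimal value is $2u$. The training and evaluation errors are therefore $u$ and $2u$. Since $u/b_n\to1$ as $\delta\to0$, neither constant in Theorem 2 can be lowered uniformly in $R$.

The example also justifies Remark 1. Scaling the rewards makes both errors arbitrarily large without changing $\delta_n$. Adding copies of $x$ does the same to the errors summed over states.

## 6 Conclusion and Future Work

We derived the training and evaluation bounds for robust policy adaptation directly from the definition of the robust value, with optimal constants. The argument uses the fact that the uncertainty set is a ball for a norm. A natural next question is whether an equally direct comparison gives sharp bounds for Kullback–Leibler or chi-square uncertainty sets.

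## References

Anonymous. Robust policy adaptation in Markov decision processes under environmental shift. Manuscript under double-blind review, n.d.

Akram S. Awad, Shihab Ahmed, Yue Wang, and George K. Atia. Robust transfer learning with side information. *arXiv:2603.07921*, 2026.

Garud N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. *arXiv:2406.16249*, 2024.

Arnab Nilim and Laurent El Ghaoui. Robustness in Markov decision problems with uncertain transition matrices. In *Advances in Neural Information Processing Systems*, pp. 839–846, 2004.

Alois Pichler and Huifu Xu. Quantitative stability analysis for minimax distributionally robust risk optimization. *Mathematical Programming*, 191:47–77, 2022.

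Laixi Shi, Gen Li, Yuting Wei, Yuxin Chen, Matthieu Geist, and Yuejie Chi. The curious price of distributional robustness in reinforcement learning with a generative model. *arXiv:2305.16589*, 2023.

Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.

Wenhao Yang, Liangyu Zhang, and Zhihua Zhang. Towards theoretical understandings of robust Markov decision processes: Sample complexity and asymptotics. *arXiv:2105.03863*, 2021.

## A Notations

| Notation | Description |
|---|---|
| $\mathsf P$, $\hat{\mathsf P}_n$ | Target kernel and its estimate |
| $\mathcal P$, $\mathcal P_n$ | Uncertainty sets of radius $R$ around these kernels |
| $\eta=(\mathsf Q_0,\mathsf Q_1,\dots)$ | A strategy of the adversary |
| $\delta_n$ | Largest total variation error over state–action pairs |
| $b_n$ | $\gamma\delta_n/(1-\gamma)^2$ |

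## B Proofs

### B.1 Proof of Proposition 1

*Proof.* Write $p=\mathsf P^{s,a}$, and let $J$ be its support. Almost surely, all samples lie in $J$ and, by the strong law of large numbers, $n_j/n\to p_j$ for every $j$. Since $p$ is feasible, a maximizer $q$ satisfies $\prod_{j\in J}(q_j/p_j)^{n_j/n}\ge1$. By continuity and the weighted AM–GM inequality, any limit point $\bar q$ of the maximizers satisfies

$$1\le\prod_{j\in J}(\bar q_j/p_j)^{p_j}\le\sum_{j\in J}\bar q_j\le1.$$

Equality forces the ratios $\bar q_j/p_j$ to be equal, and hence all equal to $1$. Thus $p$ is the only limit point, and compactness of the simplex gives convergence. $\square$

### B.2 Proof of Theorem 2

*Proof.* Write $\delta=\delta_n$ and $b=b_n$. If $\delta=0$, the two problems coincide, so assume $\delta>0$. Fix $\pi$, $s$, and a sequence $\eta$ with $\|\eta-\mathsf P\|\le R$. By the triangle inequality, the segment from $\eta$ to $\hat{\mathsf P}_n$ has length at most $\delta+R$. The sequence of kernels that divides it in the ratio $\delta:R$,

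$$\eta'=\frac{R\,\eta+\delta\,\hat{\mathsf P}_n}{R+\delta},$$

therefore satisfies $\|\eta'-\eta\|\le\delta$ and $\|\eta'-\hat{\mathsf P}_n\|\le R$.

The expected reward at time $t$ depends only on the first $t$ kernels. Change these from $\eta$ to $\eta'$ one at a time. Changing $\mathsf Q_k$ to $\mathsf Q'_k$ affects neither the law of $(s_k,a_k)$ nor the expected time-$t$ reward $f(x)\in[0,1]$ when starting from $x$ at time $k+1$. It therefore adds $\mathbb E\big[((\mathsf Q'_k)^{s_k,a_k}-\mathsf Q_k^{s_k,a_k})^\top f\big]$ to the expected reward, which is at most $\delta$ by (1). Hence

$$V^\pi_{\mathcal P_n}(s)\le V^\pi_{\eta'}(s)\le V^\pi_\eta(s)+\sum_{t\ge0}\gamma^t\,t\delta=V^\pi_\eta(s)+b.$$

Taking the infimum over $\eta$, and then exchanging the roles of $\mathsf P$ and $\hat{\mathsf P}_n$, proves a).

By a) and the optimality of $\pi_n$ and $\pi^*$, at every state

$$V^*_{\mathcal P}\le V^{\pi^*}_{\mathcal P_n}+b\le V^{\pi_n}_{\mathcal P_n}+b\le V^{\pi_n}_{\mathcal P}+2b\le V^*_{\mathcal P}+2b.$$

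Comparing the third term with the two ends gives b), and comparing the fourth term with the two ends gives c). $\square$

### B.3 Proof of Corollary 3

*Proof.* By Theorem 2, both errors are at most $2b_n$, which tends to zero with $\delta_n$. For the IBE, applying Proposition 1 to the finitely many pairs $(s,a)$ gives $\delta_n\to0$ almost surely. $\square$
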